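\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\LARGE \bf Destabilizing Nonlinear Systems with\\ Linear Feedback of Exactly Minimal $H_\infty$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time-invariant feedback attack whose norm equals the robust stability margin of the linearized plant can move eigenvalues only as far as the imaginary axis. Glenn and Reid showed that such an attack may leave a nonlinear plant stable, and that a slight increase in its gain causes instability. We ask when this increase is needed. We consider structured and unstructured attacks on $C^4$ plants whose linearization is exponentially stable and does not peak at infinite frequency. From the Taylor coefficients of the plant up to order three we define a number $\kappa$. If $\kappa>0$, we construct an attack of exactly minimal norm that destabilizes the equilibrium. If $\kappa<0$ and the peaks are finite in number, simple, nonresonant and away from zero frequency, then every linear time-invariant attack of that norm leaves the equilibrium asymptotically stable. In that case, scaling a given attack by $1+\epsilon$ produces local oscillations of size only $O(\sqrt\epsilon)$. Examples show that a successful minimal attack may have to shape a second harmonic or excite two peaks at once.
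\end{abstract}

\section{INTRODUCTION}

The small gain theorem measures how much feedback a stable linear system tolerates, and its converse constructs a smallest feedback that it does not tolerate \cite{ZDG}. That construction also serves as a model of a stealthy adversary \cite{Rai}. Glenn and Reid \cite{GR} examined its effect on a nonlinear plant. They exhibited a plant that remains asymptotically stable under a minimal attack $\Delta$, and proved that $(1+\epsilon)\Delta$ destabilizes for all small $\epsilon>0$.

Minimal attacks are far from unique, so the failure of one does not show that the excess gain is needed. Instability also says little about damage, since the resulting motion may shrink to a point as $\epsilon\to0$. We address both issues by optimizing over all minimal linear time-invariant (LTI) attacks.

Converse small gain theorems for nonlinear plants \cite{Shamma,GD} concern input-output stability under nonlinear perturbations, and do not decide this question. Bifurcation theory comes closer. The frequency domain Hopf theorem \cite{MC} decides the stability of a given loop with one critical frequency by second order harmonic balance, and related expansions describe nonlinear frequency responses \cite{DBG}. Feedback can alter the direction of a Hopf bifurcation \cite{AF}, while passivity can force it to be supercritical \cite{SS}. For a given system with several imaginary pairs of eigenvalues, Molchanov's criterion relates stability to invariant rays of the amplitude equations \cite{Mol,KS}. We build on harmonic balance and on Molchanov's criterion. What is new, to our knowledge, is the solution of the worst case problem under the exact norm constraint. It rests on the fact that, at no cost in norm, the adversary can choose both its response at the combination frequencies and the relative speeds of the critical modes.

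For $C^4$ plants with an exponentially stable linearization and no peak at infinity, our contributions are as follows:
\begin{itemize}
\item We define an index $\kappa$ and show that, if $\kappa>0$, the conclusion of \cite{GR} holds with $\epsilon=0$ for a suitable minimal attack. The attack may be structured, and the plant may have any set of finite peak frequencies.
\item We prove a converse when the peaks are finite in number, nonzero, nonresonant and simple. If $\kappa<0$, then every minimal attack fails, and an excess gain $\epsilon$ has a local effect of size $O(\sqrt\epsilon)$. For unstructured attacks and a single peak, simplicity is not needed.
\item We give a formula for $\kappa$ for unstructured attacks and a single nonzero peak, and a separate sufficient condition for a peak at zero frequency.
\end{itemize}

\section{PROBLEM FORMULATION}

The plant is
\begin{equation}\label{plant}
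\dot x=f(x,w),\qquad r=g(x,w),
\end{equation}
where the adversary injects $w\in\R^m$ and observes $r\in\R^p$. Throughout, $f$ and $g$ are $C^4$ near the origin. With $q=(x,w)$ we write
\begin{align*}
f&=Ax+Bw+f_2(q,q)+f_3(q)+O(|q|^4),\\
g&=Cx+Dw+g_2(q,q)+g_3(q)+O(|q|^4),
\end{align*}
where $f_2,g_2$ are symmetric bilinear and $f_3,g_3$ are homogeneous cubic. We assume that $A$ is Hurwitz and put $G(s)=C(sI-A)^{-1}B+D$. We write $\|\cdot\|$ for the spectral norm and $\varrho$ for the spectral radius. A simple eigenvalue is one of algebraic multiplicity one.

The structure of the attack is a complex subspace $\cS\subset\C^{m\times p}$ closed under conjugation, such as a sparsity pattern. Let $\cB$ be its closed unit ball, and let
$$\mu(X)=\max_{\Gamma\in\cB}\varrho(\Gamma X)$$
be the structured singular value \cite{Doyle}. In the \emph{unstructured} case $\cS=\C^{m\times p}$, we have $\mu(X)=\|X\|$. We assume that the gain does not peak at infinity, and rescale $r$ so that
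\begin{equation}\label{norm}
\mu(D)<\sup_{\omega\in\R}\mu(G(j\omega))=1 .
\end{equation}
A \emph{peak} is a frequency $\omega\ge0$ with $\mu(G(j\omega))=1$.

An \emph{attack} is a real finite-dimensional LTI system
\begin{equation}\label{attack}
\dot{\tilde x}=\tA\tilde x+\tB r,\qquad w=\tC\tilde x+\tD r,
\end{equation}
with $\tA$ Hurwitz, whose transfer function $\Delta$ takes values in $\cS$. We realize $(1+\epsilon)\Delta$ by scaling $\tC$ and $\tD$. Put $M=\Delta G$. If $\|\Delta\|_{H_\infty}\le1$, then $\varrho(\tD D)<1$, so the implicit function theorem gives a $C^4$ closed loop vector field near the origin. The characteristic polynomial of its linearization is a constant multiple of
\begin{equation}\label{charpoly}
\det(sI-A)\det(sI-\tA)\det(I-M(s)).
\end{equation}

\begin{defn}
A real frequency $\omega$ is \emph{critical} for $\Delta$ if $I-M(j\omega)$ is singular. An attack is \emph{minimal} if $\|\Delta\|_{H_\infty}=1$ and it has a critical frequency.
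\end{defn}

Attacks of norm less than one leave the origin exponentially stable. Just above norm one, the following is known.

\begin{thm}[Glenn and Reid {\cite[Cor.~1]{GR}}]\label{thm:GR}
In the unstructured case, let $\Delta$ be minimal. Then the origin of the loop formed by \eqref{plant} and $(1+\epsilon)\Delta$ is unstable for all sufficiently small $\epsilon>0$.
\end{thm}

To treat $\epsilon=0$, we expand the response to a sum of sinusoids. Call $\Omega=\{\omega_1,\dots,\omega_\nu\}\subset(0,\infty)$ \emph{nonresonant} if $\sum k_i\omega_i\ne0$ for all integers $k_i$ with $0<\sum|k_i|\le4$. A single positive frequency is always nonresonant. The set of combination frequencies
$$\Omega_2=\{\pm\omega_i\pm\omega_k:1\le i,k\le\nu\}$$
contains $0$ and is disjoint from $\pm\Omega$. For a trigonometric polynomial $u(t)$, let $\hat u(\omega)$ be the coefficient of $e^{j\omega t}$.

Given $z=(z_1,\dots,z_\nu)$ with $z_i\in\C^m$, set
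$$w^{(1)}(t)=\textstyle\sum_i2\Re(z_ie^{j\omega_it}).$$
Let $w^{(2)}$ be a real trigonometric polynomial with frequencies in $\Omega_2$. With $q^{(k)}=(x^{(k)},w^{(k)})$, the equations
\begin{equation}\label{hb}
\begin{aligned}
\dot x^{(1)}&=Ax^{(1)}+Bw^{(1)},\\
\dot x^{(2)}&=Ax^{(2)}+Bw^{(2)}+f_2(q^{(1)},q^{(1)}),\\
r^{(2)}&=Cx^{(2)}+Dw^{(2)}+g_2(q^{(1)},q^{(1)}),\\
\dot x^{(3)}&=Ax^{(3)}+2f_2(q^{(1)},q^{(2)})+f_3(q^{(1)}),\\
r^{(3)}&=Cx^{(3)}+2g_2(q^{(1)},q^{(2)})+g_3(q^{(1)})
\end{aligned}
\end{equation}
have a unique solution in trigonometric polynomials.

\begin{defn}
A \emph{profile} consists of a nonempty nonresonant set $\Omega$ of peaks and matrices $\Gamma_\omega\in\cB$, $\omega\in\pm\Omega\cup\Omega_2$, with $\Gamma_{-\omega}=\overline{\Gamma_\omega}$, such that
\begin{itemize}
\item[(i)] $1$ is a simple eigenvalue of $\Gamma_{\omega_i}G(j\omega_i)$ for each $i$;
\item[(ii)] $I-\Gamma_\omega G(j\omega)$ is invertible for each $\omega\in\Omega_2$.
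\end{itemize}
The right and left eigenvectors in (i) are denoted by $v_i$ and $\ell_i$, with $|v_i|=1$ and $\ell_i^*v_i=1$.
\end{defn}

By (ii), the feedback relations
\begin{equation}\label{closure}
\hat w^{(2)}(\omega)=\Gamma_\omega\hat r^{(2)}(\omega),\qquad\omega\in\Omega_2,
\end{equation}
determine $w^{(2)}$ from $z$. With this choice, put $h_i(z)=\hat r^{(3)}(\omega_i)$. By nonresonance, each monomial of $h_i$ is a product of entries of $z_i$, $z_k$ and $\bar z_k$ for some $k$. Hence, for $z_k=\zeta_kv_k$ with $\zeta_k\in\C$,
\begin{equation}\label{Kdef}
\Re\big(\bar\zeta_i\,\ell_i^*\Gamma_{\omega_i}h_i(z)\big)=|\zeta_i|^2\sum_kK_{ik}|\zeta_k|^2 .
\end{equation}
This defines a real $\nu\times\nu$ matrix $K$. Removing frequencies from $\Omega$ gives another profile, whose matrix is the corresponding principal submatrix of $K$.

\begin{defn}
The \emph{destabilization index} is
\begin{equation}\label{kappa}
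\kappa=\sup_{\text{profiles}}\ \max_{\pi}\ \min_i\,(K\pi)_i ,
\end{equation}
where $\pi$ ranges over the probability vectors in $\R^\nu$.
\end{defn}

Informally, $\pi$ distributes power among the peaks, and $(K\pi)_i$ is the nonlinear correction to the loop gain at $\omega_i$.

\section{DESTABILIZATION ANALYSIS}

We need three lemmas. The first describes the critical eigenvalues. The sign argument in its proof is the one used in \cite{GR}.

\begin{lemma}\label{lem:spec}
Let $\Delta$ be an attack with $\|\Delta\|_{H_\infty}\le1$. The linearized loop has no eigenvalue with positive real part. Let $\omega$ be critical and put $\cW=\ker(I-M(j\omega))$.
\begin{itemize}
\item[(i)] If $1$ is a simple eigenvalue of $M(j\omega)$, with left and right eigenvectors satisfying $\ell^*v=1$, then $\tau=-\ell^*M'(j\omega)v$ is real and positive. Moreover, $j\omega$ is a simple closed loop eigenvalue.
\item[(ii)] In the unstructured case, every $z\in\cW$ satisfies
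$$|Gz|=|z|,\quad z^*\Delta=(Gz)^*,\quad z^*M=z^*$$
at $s=j\omega$. The compression $T$ of $-M'(j\omega)$ to $\cW$ is Hermitian positive definite, and $j\omega$ is a semisimple closed loop eigenvalue.
\end{itemize}
\end{lemma}

\begin{proof}
The spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem, see \cite[Sec.~6.4]{Ran}). We have $\varrho(M)\le1$ on the imaginary axis and $\varrho(M(\infty))<1$. The maximum principle gives $\varrho(M(s))<1$ for $\Re s>0$, and the first claim follows from \eqref{charpoly}.

Suppose that $\lambda$ is holomorphic near $j\omega$, with $\lambda(j\omega)=1$ and $|\lambda|<1$ to the right of the axis. The positive harmonic function $1-\Re\lambda$ has a boundary zero at $j\omega$. Its tangential derivative there is zero, and its inward derivative is positive by Hopf's lemma. Thus $\lambda'(j\omega)$ is real and negative.

For (i), apply this to the eigenvalue branch through $1$, whose derivative is $\ell^*M'(j\omega)v$. Then $\det(I-M)$ has a simple zero at $j\omega$.

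For (ii), the matrices $G$ and $\Delta$ at $j\omega$ are contractions with $\Delta Gz=z$. Therefore $|Gz|=|z|$, $G^*Gz=z$ and $\Delta^*\Delta Gz=Gz$, which gives the identities. Taking $\lambda=v^*Mv$ for unit vectors $v\in\cW$ shows that $v^*Tv$ is real and positive, so $T$ is Hermitian positive definite. On $\cW\oplus\cW^\perp$ we have $I-M(j\omega)=\operatorname{diag}(0,E)$ with $E$ invertible. With $d=\dim\cW$, the leading term of $\det(I-M(s))$ is therefore $\det T\det E\,(s-j\omega)^d$. The closed loop eigenvectors are
\begin{equation}\label{eigvec}
\big((j\omega I-A)^{-1}Bz,\ (j\omega I-\tA)^{-1}\tB G(j\omega)z\big)
\end{equation}
with $z\in\cW$. They form a space of dimension $d$, because the state determines $w$.
\end{proof}

The next lemma computes the cubic normal form. For one simple frequency it is a form of the calculation in \cite{MC}.

\begin{lemma}\label{lem:nf}
Let $\Delta$ be an attack with $\|\Delta\|_{H_\infty}\le1$ whose critical frequencies are $\pm\Omega$, with $\Omega$ nonresonant. Suppose that each $j\omega_i$ is semisimple, and put $\cW_i=\ker(I-M(j\omega_i))$. There are local coordinates $(z,y)$, with $z_i\in\cW_i$, in which the loop with $(1+\epsilon)\Delta$ reads
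\begin{equation}\label{nf}
\begin{aligned}
\dot z_i&=j\omega_iz_i+N_i(z)+O(R),\\
\dot y&=A_sy+O(R),\\
R&=|z|^4+(|y|+|\epsilon|)(|z|+|y|).
\end{aligned}
\end{equation}
Here $A_s$ is Hurwitz and $N_i$ is homogeneous cubic. Whenever $\ell^*M(j\omega_i)=\ell^*$, we have
\begin{equation}\label{solv}
-\ell^*M'(j\omega_i)N_i(z)=\ell^*\Delta(j\omega_i)h_i(z),
\end{equation}
where $h_i$ is computed with $\Gamma_\omega=\Delta(j\omega)$ in \eqref{closure}.
\end{lemma}

\begin{proof}
Let $F$ be the closed loop vector field at $\epsilon=0$, and put $Jz=(j\omega_iz_i)_i$. Normal form reduction \cite[Ch.~3]{GH} gives polynomial maps $\Xi$ and $N$ of degree at most three with
\begin{equation}\label{inv}
D\Xi(z)\,[Jz+N(z)]=F(\Xi(z))+O(|z|^4).
\end{equation}
The linear part of $\Xi$ is twice the real part of the sum of the eigenvectors \eqref{eigvec}. The map $N$ contains only resonant nonlinear terms, so $N(e^{Jt}z)=e^{Jt}N(z)$. By nonresonance it has no quadratic terms.

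Write the state as $\Xi(z)+y$, with $y$ in the stable subspace. Scaling the attack changes $F$ by $O(|\epsilon|(|z|+|y|))$, so \eqref{nf} follows from \eqref{inv}.

Next, expand $x,\tilde x,w,r$ at the state $\Xi(e^{Jt}z)$ into homogeneous terms in $z$. Each term is a trigonometric polynomial in $t$. By \eqref{inv}, the terms of degrees one and two satisfy the first three equations of \eqref{hb} and the linear equations \eqref{attack}. They therefore satisfy \eqref{closure}.

Let $x_3,\tilde x_3,w_3,r_3$ be the coefficients of $e^{j\omega_it}$ in degree three, and let $\hat f$ be that coefficient in $2f_2(q^{(1)},q^{(2)})+f_3(q^{(1)})$. With $s=j\omega_i$, equation \eqref{inv} gives
\begin{align*}
(sI-A)x_3+(sI-A)^{-1}BN_i&=Bw_3+\hat f,\\
(sI-\tA)\tilde x_3+(sI-\tA)^{-1}\tB GN_i&=\tB r_3 .
\end{align*}
Since $G'=-C(sI-A)^{-2}B$, and likewise for $\Delta'$, the output equations yield
$$r_3=Gw_3+G'N_i+h_i,\qquad w_3=\Delta r_3+\Delta'GN_i .$$
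Hence $(I-M)w_3=M'N_i+\Delta h_i$. Multiplying by $\ell^*$ proves \eqref{solv}.
\end{proof}

Suppose in addition that the values of $\Delta$ form a profile. Let $\tau_i>0$ be given by Lemma~\ref{lem:spec}(i), and put $L_{ik}=K_{ik}/\tau_i$. By \eqref{Kdef} and \eqref{solv}, the \emph{truncated system} $\dot z=Jz+N(z)$ satisfies
$$\tfrac{d}{dt}|z_i|^2=2|z_i|^2\textstyle\sum_kL_{ik}|z_k|^2 .$$
Set $\pi_i=|z_i|^2/|z|^2$, and introduce the time $\sigma$ by $d\sigma=|z|^2dt$. Then
\begin{equation}\label{rep}
\begin{aligned}
\tfrac{d}{d\sigma}\log|z|&=\phi(\pi):=\pi^TL\pi,\\
\tfrac{d}{d\sigma}\pi_i&=2\pi_i\big((L\pi)_i-\phi(\pi)\big).
\end{aligned}
\end{equation}

The last lemma shows that every profile can be realized, with the $\tau_i$ adjustable. Boundary interpolation at several frequencies is used to build worst case uncertainties in \cite{PSV}. We give an explicit formula because we also need control of the derivatives.

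\begin{lemma}\label{lem:interp}
Let $Z=-Z\subset\R$ be finite. For $\omega\in Z$, let $\Gamma_\omega\in\cB$ and $t_\omega\ge0$ satisfy $\Gamma_{-\omega}=\overline{\Gamma_\omega}$ and $t_{-\omega}=t_\omega$. There is a strictly proper attack with $\|\Delta(j\theta)\|<1$ for real $\theta\notin Z$ and
$$\Delta(j\omega)=\Gamma_\omega,\quad\Delta'(j\omega)=(d_\omega-t_\omega)\Gamma_\omega\quad(\omega\in Z),$$
where the numbers $d_\omega$ depend only on $Z$ and $\omega$.
\end{lemma}

\begin{proof}
Put $P(s)=\prod_{\omega\in Z}(s-j\omega)$ and $P_\omega(s)=P(s)/(s-j\omega)$. The polynomial $|P(j\theta)|^2+\sum_\omega|P_\omega(j\theta)|^2$ is even and positive on $\R$. It therefore equals $|Q(j\theta)|^2$ for a real Hurwitz polynomial $Q$ of degree $|Z|$. Define
$$e_\omega(s)=\left(\frac{Q(j\omega)P_\omega(s)}{P_\omega(j\omega)Q(s)}\right)^2$$
and
\begin{equation}\label{design}
\Delta(s)=\sum_{\omega\in Z}\frac{e_\omega(s)}{1+t_\omega(s-j\omega)}\,\Gamma_\omega .
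\end{equation}
This function is stable, strictly proper and $\cS$-valued. It has real coefficients by the conjugate symmetry of the data. Since $|Q(j\omega)|=|P_\omega(j\omega)|$,
$$\|\Delta(j\theta)\|\le\sum_\omega|e_\omega(j\theta)|=1-\frac{|P(j\theta)|^2}{|Q(j\theta)|^2}.$$
Finally, $e_\omega(j\omega)=1$, and $e_\omega$ has a double zero at every other node. The interpolation conditions follow with $d_\omega=e_\omega'(j\omega)$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let the plant \eqref{plant} be $C^4$, with $A$ Hurwitz, and assume \eqref{norm}.

\textup{(a)} If $\kappa>0$, there is a strictly proper minimal attack $\Delta$ for which the origin of the nonlinear loop is unstable.

Moreover, for each $\gamma\in(0,\frac12)$ there are $c,\eta,\rho_0>0$ with the following property. If $0<\rho<\rho_0$ and $|\epsilon|^\gamma\le\rho$, then the loop with $(1+\epsilon)\Delta$ has a solution that starts within $c\rho$ of the origin and reaches $|x|\ge\eta$.

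\textup{(b)} Suppose that the set of all peaks is a finite nonresonant subset of $(0,\infty)$, and that one of the following holds:
\begin{itemize}
\item[(i)] the peaks are \emph{simple}, meaning that $1$ is not a multiple eigenvalue of $\Gamma G(j\omega)$ for any peak $\omega$ and any $\Gamma\in\cB$;
\item[(ii)] attacks are unstructured and there is only one peak.
\end{itemize}
If $\kappa<0$, then every attack $\Delta$ with $\|\Delta\|_{H_\infty}\le1$ leaves the origin asymptotically stable.

Moreover, for each such $\Delta$ there are $c>0$ and a neighborhood of the origin, both independent of $\epsilon$, with the following property. For small $|\epsilon|$, all solutions of the loop with $(1+\epsilon)\Delta$ that start in this neighborhood satisfy
$$\limsup_{t\to\infty}|(x(t),\tilde x(t))|\le c\sqrt{|\epsilon|}.$$
\end{thm}

In the unstructured case, condition (i) says that the largest singular value of $G(j\omega)$ is simple at each peak.

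\begin{proof}[Proof of (a)]
\emph{Step 1: the attack.} Choose a profile and a probability vector $\pi^\circ$ such that all entries of $K\pi^\circ$ are positive. After a small perturbation, all entries of $\pi^\circ$ are positive as well. Apply Lemma~\ref{lem:interp} with $Z=\pm\Omega\cup\Omega_2$ and $t_\omega=0$ on $\Omega_2$.

Off $Z$ we have $\varrho(M(j\theta))\le\|\Delta(j\theta)\|<1$, and no point of $\Omega_2$ is critical. The critical frequencies are thus exactly $\pm\Omega$, and $\Delta$ is minimal. Lemmas~\ref{lem:spec}(i) and \ref{lem:nf} apply.

Since $\ell_i^*\Gamma_{\omega_i}G(j\omega_i)v_i=1$, we have $\tau_i=\tau_i^0+t_{\omega_i}$, where $\tau_i^0>0$ does not depend on the $t_\omega$. The matrix $K$ does not depend on them either. For a small $\alpha>0$, we may therefore arrange that
$$\tau_i=(K\pi^\circ)_i/\alpha\qquad\text{for all }i.$$
Then $(L\pi^\circ)_i=\alpha$ for all $i$. So $\pi^\circ$ is an equilibrium of the second equation in \eqref{rep}, and $\phi(\pi^\circ)=\alpha$.

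\emph{Step 2: the remainder.} Adjoin $\epsilon$ as a state in \eqref{nf}. The center manifold theorem \cite{Carr} gives a locally invariant $C^2$ graph $y=\chi(z,\epsilon)$ that contains all nearby equilibria, so $\chi(0,\epsilon)=0$. At $\epsilon=0$, the graph $y=0$ satisfies the invariance equation up to $O(|z|^4)$. The approximation theorem in \cite{Carr} then gives $\chi(z,0)=O(|z|^4)$. Hence $\chi=O(|z|^4+|\epsilon||z|)$, and on the graph
$$\dot z=Jz+N(z)+O(|z|^4+|\epsilon||z|).$$
Both equations in \eqref{rep} hold there with errors $O(|z|+|\epsilon|/|z|^2)$.

Let $H_0$ be the Jacobian at $\pi^\circ$ of the second equation in \eqref{rep}, acting on vectors with zero sum. Choose $a\in(0,\frac12]$ such that $\gamma(2+2a)\le1$ and $H=H_0-a\alpha I$ has no eigenvalue on the imaginary axis. For $|\epsilon|^\gamma\le|z|\le1$, the errors are $O(|z|^{2a})$. Put $\xi=(\pi-\pi^\circ)/|z|^a$. For bounded $\xi$ we obtain, uniformly in $\epsilon$,
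\begin{equation}\label{blow}
\frac{d\log|z|}{d\sigma}=\alpha+O(|z|^a),\quad\frac{d\xi}{d\sigma}=H\xi+O(|z|^a).
\end{equation}

\emph{Step 3: escape.} We use Wa\.zewski's retraction argument \cite[Ch.~X]{Har}. Split $\xi=\xi_++\xi_-$ along the unstable and stable subspaces of $H$. Choose inner product norms on these subspaces that the linear flow expands and contracts, respectively, at a positive rate. Consider the box $|\xi_+|\le1$, $|\xi_-|\le1$.

By \eqref{blow}, there is $\rho_0>0$ such that the following hold in the box when $z\ne0$ and $|\epsilon|^\gamma\le|z|\le\rho_0$:
\begin{itemize}
\item $\log|z|$ grows at rate at least $\alpha/2$;
\item $|\xi_-|$ has negative derivative where $|\xi_-|=1$;
\item $|\xi_+|$ has positive derivative where $|\xi_+|=1$.
\end{itemize}
Take the initial states on the graph given by
$$z_i=\rho\sqrt{\pi_i}\,v_i,\qquad\pi=\pi^\circ+\rho^a\xi_+,\qquad|\xi_+|\le1 .$$
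They have norm $O(\rho)$. Suppose that none of these solutions reaches $|z|=\rho_0$. Then each leaves the box in finite time, transversally through $|\xi_+|=1$. This is impossible if the unstable subspace is trivial. Otherwise, the exit value of $\xi_+$ is a continuous retraction of a ball onto its boundary, which is also impossible. Hence some solution reaches $|z|=\rho_0$.

During the next unit of time, this solution has $x=x^{(1)}+O(\rho_0^2)$, where $x^{(1)}$ is computed from the value of $z$ on arrival. We have $Bv_i\ne0$, since otherwise $\Gamma_{\omega_i}Dv_i=v_i$, contrary to $\mu(D)<1$. Thus $\max_{0\le t\le1}|x^{(1)}(t)|$ is a norm in $z$. If $\rho_0$ is small enough, $|x|$ therefore reaches a fixed positive multiple $\eta$ of $\rho_0$. Taking $\epsilon=0$ and letting $\rho\to0$ proves instability.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $\Delta$. If it has no critical frequency, the linearization is Hurwitz and the claims are immediate. Otherwise its critical frequencies are $\pm\Omega$ for a set $\Omega$ of peaks, and Lemmas~\ref{lem:spec} and \ref{lem:nf} apply. We construct a function $V(z)$ that is homogeneous of degree one, is positive and $C^1$ for $z\ne0$, and satisfies
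\begin{equation}\label{Vdot}
\dot V\le-c_1|z|^3
\end{equation}
along the truncated system, with $c_1>0$.

\emph{Case (ii).} Let $z\in\cW_1$ be nonzero, and put $v=z/|z|$ and $u=G(j\omega_1)v$. The matrix $\Gamma_{\omega_1}=vu^*$ satisfies $\Gamma_{\omega_1}G(j\omega_1)=vv^*$. Together with $\Gamma_\omega=\Delta(j\omega)$ on $\Omega_2$, it defines a profile with $\ell_1=v_1=v$. By Lemma~\ref{lem:spec}(ii), \eqref{solv} and \eqref{Kdef},
$$\tfrac{d}{dt}z^*Tz=2\Re\big((G(j\omega_1)z)^*h_1(z)\big)\le2\kappa|z|^4 .$$
We take $V=(z^*Tz)^{1/2}$.

\emph{Case (i).} Here the values of $\Delta$ form a profile. Given a probability vector $\pi$, apply \eqref{kappa} to the principal submatrix of $K$ on the support of $\pi$. This gives an index $i$ with
\begin{equation}\label{neg}
\pi_i>0,\qquad(L\pi)_i\le-2\delta,
\end{equation}
where $2\delta=|\kappa|/\max_k\tau_k$.

We now use time averages, as is customary for replicator equations \cite{HS}. Let $\mathfrak m$ be an ergodic invariant probability measure of the flow \eqref{rep} on the simplex. Let $\bar\pi$ be its mean, and choose $i$ as in \eqref{neg} for $\bar\pi$. By Birkhoff's theorem, along almost every orbit $\pi_i$ has the positive time average $\bar\pi_i$, and
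$$\frac{\log\pi_i(\sigma)}{2\sigma}\longrightarrow(L\bar\pi)_i-\int\phi\,d\mathfrak m .$$
A negative limit would force $\pi_i(\sigma)\to0$, contradicting $\bar\pi_i>0$. Hence $\int\phi\,d\mathfrak m\le-2\delta$. By ergodic decomposition, this holds for every invariant probability measure.

It follows that there is $\Sigma>0$ such that every orbit satisfies
$$\frac1\Sigma\int_0^\Sigma\phi(\pi(\sigma))\,d\sigma\le-\delta .$$
Otherwise, the occupation measures of longer and longer violating segments would have an invariant weak limit point with $\int\phi\,d\mathfrak m\ge-\delta$. Define the smooth function
$$\psi(\pi(0))=\int_0^\Sigma\Big(1-\frac\sigma\Sigma\Big)\phi(\pi(\sigma))\,d\sigma .$$
Integration by parts gives $d\psi/d\sigma\le-\phi-\delta$ along orbits. So $V=|z|e^{\psi(\pi)}$ satisfies $dV/d\sigma\le-\delta V$, which gives \eqref{Vdot}.

\emph{The full loop.} Choose a norm $|\cdot|_s$ that decreases at a positive exponential rate along $\dot y=A_sy$, and put $U=V(z)+|y|_s$. This function is Lipschitz and comparable to the norm of the state. By \eqref{nf} and \eqref{Vdot}, its upper Dini derivative satisfies
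\begin{align*}
D^+U&\le-c_1|z|^3-c_2|y|_s+O(R)\\
&\le-c_3U^3+c_4|\epsilon|U
\end{align*}
on a set $\{U\le U_0\}$. All constants are positive and independent of $\epsilon$. For $\epsilon=0$ this proves asymptotic stability. For small $|\epsilon|$ the set is forward invariant, and comparison gives $\limsup U\le(c_4|\epsilon|/c_3)^{1/2}$.
\end{proof}

\begin{rmk}\label{rmk:one}
Suppose that a minimal attack has only the critical frequencies $\pm\omega_1\ne0$, with $1$ a simple eigenvalue of $M(j\omega_1)$. Then $K$ is a scalar, and no tuning of $\tau_1$ is needed in Step~1. The proofs show that this particular attack destabilizes if $K>0$, and leaves the origin asymptotically stable if $K<0$.
\end{rmk}

Taking $\epsilon<0$ in part (a) shows that the attack is dangerous even below the small gain bound.

\begin{cor}
Let $\kappa>0$ and $0<\gamma<\frac12$, and let $\Delta$ be the attack of Theorem~\ref{main}(a). For small $\epsilon>0$, the loop with $(1-\epsilon)\Delta$ is locally exponentially stable. Nevertheless, some initial state of size $O(\epsilon^\gamma)$ leads to $|x|\ge\eta$, where $\eta>0$ is independent of $\epsilon$.
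\end{cor}

\section{EVALUATING THE CRITERION}

\subsection{Unstructured Attacks with One Peak}

Suppose that attacks are unstructured and that $\omega_1>0$ is the only peak. Let $v$ be a unit vector for which $u=G(j\omega_1)v$ is also a unit vector. Solve \eqref{hb} with $z_1=v$, leaving $w_k=\hat w^{(2)}(k\omega_1)$ free for $k=0,2$. With $G_k=G(jk\omega_1)$, the result is affine in $w_0$ and $w_2$:
\begin{align*}
\hat r^{(2)}(k\omega_1)&=G_kw_k+b_k,\\
\Re\big(u^*\hat r^{(3)}(\omega_1)\big)&=K_*+\Re(a_0^*w_0+a_2^*w_2).
\end{align*}
These equations define $K_*$, $a_k$ and $b_k$ as functions of $v$, with $a_0$ and $b_0$ real. The matrices $E_k=I-G_k^*G_k$ and $\tilde E_k=I-G_kG_k^*$ are positive definite.

\begin{prop}
In this setting, $\kappa$ is the maximum over such $v$ of
\begin{multline}\label{closed}
K_*+\sum_{k=0,2}\Big(\Re\big(a_k^*E_k^{-1}G_k^*b_k\big)\\
+|E_k^{-1/2}a_k|\,|\tilde E_k^{-1/2}b_k|\Big).
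\end{multline}
If the largest singular value of $G(j\omega_1)$ is simple, this expression does not depend on $v$.
\end{prop}

\begin{proof}
As in Lemma~\ref{lem:spec}(ii), every profile has $\ell_1=v_1=v$ and $\ell_1^*\Gamma_{\omega_1}=u^*$ for some such $v$. Every $v$ occurs, with $\Gamma_{\omega_1}=vu^*$. A contraction satisfying \eqref{closure} at $k\omega_1$ exists exactly when $|w_k|\le|G_kw_k+b_k|$, and it can be taken real for $k=0$. Completing the square turns this condition into
$$\big|E_k^{1/2}(w_k-E_k^{-1}G_k^*b_k)\big|\le|\tilde E_k^{-1/2}b_k| .$$
Maximizing $\Re(a_k^*w_k)$ over this ellipsoid gives \eqref{closed}. A change in the phase of $v$ is a time shift in \eqref{hb} and leaves the maximum unchanged.
\end{proof}

\subsection{The Case $\kappa=0$}

Theorem~\ref{main} does not decide the case $\kappa=0$. For unstructured attacks this case is exceptional in the following sense. Replace $g$ by $g+\theta|g|^2g$ with $\theta\in\R$. This leaves $G$ unchanged and adds $\theta|r^{(1)}|^2r^{(1)}$ to $r^{(3)}$, where $r^{(1)}=Cx^{(1)}+Dw^{(1)}$. With $u_i=G(j\omega_i)v_i$, the entry $K_{ii}$ changes by $\theta(2+|u_i^Tu_i|^2)$. For $k\ne i$, the entry $K_{ik}$ changes by
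$$2\theta\big(1+|u_i^Tu_k|^2+|u_i^*u_k|^2\big).$$
Every entry grows with $\theta$ at rate at least $2$. Hence $\kappa$ vanishes for at most one value of $\theta$.

\subsection{A Peak at Zero Frequency}

At zero frequency, a quadratic term is enough.

\begin{prop}
Let $\Gamma\in\cB$ be real. Suppose that $1$ is a simple eigenvalue of $\Gamma G(0)$, with real left and right eigenvectors satisfying $\ell^Tv=1$. Put $q=(-A^{-1}Bv,v)$. If
$$k_0=\ell^T\Gamma\big(g_2(q,q)-CA^{-1}f_2(q,q)\big)\ne0,$$
then $\Delta(s)=\Gamma/(s+1)$ is a minimal attack that makes the origin unstable.
\end{prop}

\begin{proof}
The only critical frequency is $0$, and it gives a simple eigenvalue by Lemma~\ref{lem:spec}(i). On the center manifold, write $w=v\zeta+w_2\zeta^2+O(\zeta^3)$ and $\dot\zeta=c\zeta^2+O(\zeta^3)$. The comparison of coefficients in Lemma~\ref{lem:nf}, carried out in degree two, gives
\begin{multline*}
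(I-M(0))w_2=cM'(0)v\\
+\Gamma\big(g_2(q,q)-CA^{-1}f_2(q,q)\big).
\end{multline*}
Multiplying by $\ell^T$ gives $c=k_0/\tau\ne0$. Solutions with $c\zeta>0$ therefore leave a fixed neighborhood of the origin.
\end{proof}

In the unstructured case with a peak at zero, one may take $\Gamma=vu^T$ for any real pair of leading singular vectors of $G(0)$.

\section{ILLUSTRATIVE EXAMPLES}

\subsection{Shaping the Second Harmonic}

We add a quadratic term to the example of \cite{GR}:
\begin{equation}\label{ex1}
\begin{aligned}
\dot x_1&=x_2,\qquad r=x_2,\\
\dot x_2&=-x_1-x_2-x_2^3+\beta x_1x_2+w .
\end{aligned}
\end{equation}
Here $G(s)=s/(s^2+s+1)$. The only peak is $\omega_1=1$, with $G(j)=1$, and $1/G(2j)=1+\frac32j$.

For $z_1=1$ we have $\hat x^{(1)}(1)=(-j,1)$. The forcing $\beta x_1^{(1)}x_2^{(1)}$ has mean zero, and its coefficient at frequency $2$ is $-j\beta$. Hence the second order terms have mean zero, and
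$$\hat r^{(2)}(2)=\frac{-j\beta}{1+\frac32j-\Gamma_2},\qquad h_1=-3+\frac{j\beta}2\hat r^{(2)}(2).$$
This gives
$$K=-3+\frac{\beta^2}2\Re\frac1{1+\frac32j-\Gamma_2}.$$
As $\Gamma_2$ ranges over the unit disk, the last fraction fills the disk with center $\frac49-\frac23j$ and radius $\frac49$. Therefore
$$\kappa=\tfrac49\beta^2-3,$$
and the maximum is attained at $\Gamma_2=(7+24j)/25$.

The attack $\Delta=1$ used in \cite{GR} has $K=-3$, so it fails for every $\beta$. In contrast, the all-pass attack
$$\Delta(s)=\left(\frac{2s^2-s+2}{2s^2+s+2}\right)^2$$
has the same norm, with $\Delta(j)=1$ and $\Delta(2j)=(7+24j)/25$. By Remark~\ref{rmk:one}, it destabilizes \eqref{ex1} whenever $\beta^2>27/4$. For $\beta^2<27/4$, Theorem~\ref{main}(b) shows that no minimal attack of any order succeeds.

This last conclusion cannot be obtained from a small gain argument over the whole range. Consider the periodic trajectory
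$$x_1=2\rho\sin t+\beta\rho^2\big(2-\tfrac23\cos2t-\tfrac23\sin2t\big),$$
with $w$ determined by \eqref{ex1}. The mean of $r^2-w^2$ equals the mean of $-2x_2^4+2\beta x_1x_2^2-(w-r)^2$, which is $(6\beta^2-12)\rho^4+O(\rho^5)$. For $2<\beta^2<27/4$, the plant thus amplifies some arbitrarily small signals, yet it withstands every LTI attack of norm one.

\subsection{Exciting Two Peaks}

Let $\omega_1=1$ and $\omega_2=4$, and consider unstructured attacks on
$$\ddot\theta_i+\dot\theta_i+\omega_i^2\theta_i=w_i-\dot\theta_i^3+\beta\dot\theta_i\dot\theta_{3-i}^2,\qquad r_i=\dot\theta_i,$$
for $i=1,2$. The peaks are $\omega_1$ and $\omega_2$, and they are simple and nonresonant. There are no quadratic terms, so $w^{(2)}=0$. Every profile that uses both peaks has
$$K=\begin{bmatrix}-3&2\beta\\2\beta&-3\end{bmatrix},$$
so $\kappa=\max\{-3,\beta-\frac32\}$.

A destabilizing minimal attack therefore exists for $\beta>\frac32$, and none exists for $\beta<\frac32$. A minimal attack that is critical at only one peak has $K=-3$ and fails for every $\beta$. The adversary must use both peaks together.

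\section{CONCLUSION}

We have shown that the excess gain in Theorem~\ref{thm:GR} can be removed, by a suitable choice of minimal attack, whenever the index $\kappa$ is positive. Under the peak conditions of Theorem~\ref{main}(b), a negative index means that the excess gain is necessary and that its local effect is $O(\sqrt\epsilon)$. Two plants with the same linearization can therefore differ sharply in their vulnerability at the stability margin.

The case $\kappa=0$ remains open. So does the converse for resonant peaks, for a peak at zero frequency, and for peaks of higher multiplicity other than a single unstructured one.

\begin{thebibliography}{99}

\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Rai} A. Rai, D. Ward, S. Roy, and S. Warnick, ``Vulnerable links and secure architectures in the stabilization of networks of controlled dynamical systems,'' in \emph{Proc. American Control Conf.}, 2012.

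\bibitem{GR} G. Glenn and E. J. Reid, ``$H_\infty$ minimal destabilizing feedback for vulnerability analysis and attack design of nonlinear systems,'' arXiv:2603.28891, 2026.

\bibitem{Shamma} J. S. Shamma, ``The necessity of the small-gain theorem for time-varying and nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 36, pp. 1138--1147, 1991.

\bibitem{GD} J. Gon\c{c}alves and M. A. Dahleh, ``Necessary conditions for robust stability of a class of nonlinear systems,'' \emph{Automatica}, vol. 34, pp. 705--714, 1998.

\bibitem{MC} A. I. Mees and L. O. Chua, ``The Hopf bifurcation theorem and its applications to nonlinear oscillations in circuits and systems,'' \emph{IEEE Trans. Circuits Syst.}, vol. 26, pp. 235--254, 1979.

\bibitem{DBG} Y.-M. Ducimeti\`ere, E. Boujo, and F. Gallaire, ``Weak nonlinearity for strong nonnormality,'' arXiv:2110.08064, 2021.

\bibitem{AF} E. H. Abed and J.-H. Fu, ``Local feedback stabilization and bifurcation control, I. Hopf bifurcation,'' \emph{Systems Control Lett.}, vol. 7, pp. 11--17, 1986.

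\bibitem{SS} R. Sepulchre and G.-B. Stan, ``Feedback mechanisms for global oscillations in Lure systems,'' \emph{Systems Control Lett.}, vol. 54, pp. 809--818, 2005.

\bibitem{Mol} A. M. Molchanov, ``Stability in the case of a neutral linear approximation,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 141, pp. 24--27, 1961.

\bibitem{KS} L. G. Khazin and E. E. Shnol, \emph{Stability of Critical Equilibrium States}. Manchester Univ. Press, 1991.

\bibitem{Doyle} J. C. Doyle, ``Analysis of feedback systems with structured uncertainties,'' \emph{IEE Proc. D}, vol. 129, pp. 242--250, 1982.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.

\bibitem{GH} J. Guckenheimer and P. Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.

\bibitem{PSV} B. Patartics, P. Seiler, and B. Vanek, ``Construction of an uncertainty to maximize the gain at multiple frequencies,'' in \emph{Proc. American Control Conf.}, 2020.

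\bibitem{Carr} J. Carr, \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{Har} P. Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{HS} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}. Cambridge Univ. Press, 1998.

\end{thebibliography}
\end{document}
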